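\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}

\title{Interbank Lending Games with Risk Weights:\\ A Power-Law Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study interbank lending games with linear interest rates and counterparty risk. Each lender assigns to each borrower its own repayment probability $\alpha$ and its own hurdle rate, and has a single budget, against which a loan counts with a risk weight $\gamma$. We determine exactly which schedules of pairs $(\alpha,\gamma)$ guarantee a unique pure Nash equilibrium in every such market: those with constant $\alpha$, and the power laws $\gamma=\kappa\alpha^{-\theta}$ with $\theta\notin(-1,0)$. Under these schedules, although the game need not have a potential, a synchronous gradient dynamics converges geometrically and the equilibrium can be computed in strongly polynomial time. Under every other schedule, some market has a continuum of equilibria. If that schedule is finite and rational, it is NP-complete to decide whether a market has more than one equilibrium, and NP-hard to approximate a borrower's highest or lowest equilibrium rate within a fraction of the interest rate corridor that depends only on the schedule.
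\end{abstract}

\section{Introduction}
Banks with spare reserves lend them to banks that are short, at rates inside a corridor fixed by the central bank. Tong, de Keijzer, Wang and Ventre \cite{tong} model this market as a game. Lenders divide their budgets among borrowers, and each borrower's rate falls linearly with the share of its demand that is met. They find that the market is entirely predictable: it has one equilibrium, a strongly polynomial algorithm computes it, and natural adjustment processes reach it. A central bank that wants to steer the market needs properties of this kind.

In their model every loan is repaid and all loans use the budget equally. Real interbank loans carry counterparty risk, which changes both features. Lenders discount interest by their own estimates of repayment, and these estimates differ between lenders. Capital regulation then charges each loan a \emph{risk weight}, which under an internal-ratings approach is a function of the lender's own estimate. The regulator chooses this function. We ask which choices keep the market predictable.

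Each feature alone is known to be benign. With common estimates the game has a strictly concave potential, whatever the weights. With equal weights it is a parallel-link congestion game with player-specific costs, which has a unique equilibrium \cite{ors,ht}. We show that when the features are combined, and safer loans do not receive higher weights, uniqueness is guaranteed if and only if the risk weight is proportional to a power of the repayment probability.

\subsection{Our Contributions}
Section \ref{sec:prelim} defines the model. Rates are linear and each lender has one budget constraint. Each lender--borrower pair has a repayment probability $\alpha$, a risk weight $\gamma$, and a hurdle rate at which the loan breaks even. A \emph{schedule} is a non-empty set $\Gamma\subseteq(0,1]\times\R_{>0}$ of permitted \emph{classes} $(\alpha,\gamma)$. A \emph{$\Gamma$-game} is a game in which every pair has a class from $\Gamma$; its size, budgets, demands and hurdle rates are arbitrary. We call $\Gamma$ \emph{regular} if all its classes have the same $\alpha$, or if there are $\kappa>0$ and $\theta\notin(-1,0)$ such that
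\[
\gamma=\kappa\,\alpha^{-\theta}\qquad\text{for all }(\alpha,\gamma)\in\Gamma .
\]

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a schedule.
\begin{enumerate}
\item If $\Gamma$ is regular, every $\Gamma$-game has exactly one pure Nash equilibrium. It can be computed in strongly polynomial time, and the gradient dynamics of Section \ref{sec:dyn} converges to it geometrically from every initial profile.
\item If $\Gamma$ is irregular, some $\Gamma$-game has a continuum of pure Nash equilibria. If $\Gamma$ is also finite and rational, deciding whether a $\Gamma$-game has more than one is NP-complete. In that case there is also $\varepsilon_\Gamma>0$ such that approximating a given borrower's highest, or lowest, equilibrium rate within $\varepsilon_\Gamma$ times the corridor width is NP-hard.
\end{enumerate}
\end{theorem}

Suppose that $\gamma$ is a non-increasing function of $\alpha$. Then a schedule with two classes is always regular, and a generic schedule with three is not. A risk weight that is increasing and strictly concave in the default probability $1-\alpha$ is irregular on any three classes. The second part of the theorem is a worst-case statement over markets, and its proof uses pair-specific hurdle rates.

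Both parts are proved in Section \ref{sec:eq}, apart from convergence. Equilibria are the fixed points of an order-preserving map on rate vectors. A regular schedule makes this map a contraction in a weighted $\ell_p$ norm, where $p=(2\theta+1)/(\theta+1)$ for a power law. The two known cases above are $p=2$ and $p=1$. Under an irregular schedule, a suitable cycle of lenders \emph{withdraws} funds from a borrower when its rate rises. From such cycles we build markets whose equilibria are exactly the zeros of a prescribed piecewise-linear function. Section \ref{sec:dyn} shows that, under any schedule, the gradient dynamics started with no loans reaches the highest-rate equilibrium. The hardness result therefore applies to predicting where this process settles.

\subsection{Related Work}
The games of \cite{tong} are the case in which all probabilities and weights equal $1$ and every hurdle rate is the floor of the corridor. Their analysis rests on a strictly concave exact potential \cite{ms} and on Rosen's diagonal strict concavity \cite{rosen}. Both can fail under a regular schedule (Remark \ref{rem:nopot}).

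Lending games are instances of networked Cournot competition \cite{abolhassani}. With common prices and unweighted capacities, Alsabah et al.\ \cite{alsabah} prove uniqueness by passing to the firms' marginal profits; we likewise work with budget multipliers. For unweighted constraints and player-specific affine costs, Harks and Timmermans \cite{ht} give a weakly polynomial exact algorithm, which Harks \cite{harks} extends to polymatroids. On general routing networks the problem is PPAD-complete \cite{kw}. Hajiaghayi and Mahdavi \cite{hm} approximate equilibria in polynomial time for firm-specific concave polynomial prices when costs and capacities depend on total output. They prove PPAD-hardness for quartic prices with general quadratic costs, using chains of markets that transmit influence unequally in the two directions. Our construction also uses such chains, but with linear prices: the asymmetry comes from the classes. We know of no earlier classification of the capacity weights that preserve uniqueness.

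Strongly polynomial algorithms are known for separable convex quadratic flows \cite{vegh}, and Tardos's theorem has recently been extended to separable convex quadratic programs \cite{clm}. Our games need not reduce to such programs, and the risk weights put arbitrary numbers into their constraints. Recent algorithms approximate fixed points of general $\ell_p$ contractions in time polynomial in the number of bits of accuracy, for even $p$ \cite{dfz} and for $p=1$ \cite{cd}. For our map approximation is easy, and the issue is an exact answer with an operation count independent of the data. As in the analyses of discounted decision processes and games \cite{ye,hmz}, we use geometric convergence to rule out combinatorial choices. We count these choices with a lemma of Goemans, used by Radzik \cite{radzik} to analyse Newton's method.

Several other ideas are borrowed. The projections in Lemma \ref{lem:nonexp} are classical contractive projections of $L_p$ spaces \cite{ando}. Hiding an arbitrary system inside an order-preserving one, by adding a dominant common interaction, goes back to Smale \cite{smale}. Etessami et al.\ \cite{epry} show that extremal fixed points of order-preserving maps given by Boolean circuits are NP-hard to compute. Our task is to realise such behaviour exactly in a market, for every irregular schedule. Iterating the tent map in a piecewise-linear network is a standard device \cite{telgarsky}.

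\section{Preliminaries}\label{sec:prelim}
We write $z_+=\max\{z,0\}$, and compare vectors coordinate by coordinate.

\subsection{Risk-Weighted Lending Games}
There are lenders $L=\{1,\dots,m\}$ with budgets $c_i>0$, borrowers $B=\{1,\dots,n\}$ with demands $d_j>0$, and a corridor $r_{\min}<r_{\max}$. Each pair $(i,j)$ has a class $(\alpha_{ij},\gamma_{ij})$ and a hurdle rate $h_{ij}\ge r_{\min}$.

\textbf{Strategies.} Lender $i$ chooses its loans from
\[
S_i=\Big\{s_i\in\R_{\ge0}^n \;\Big|\; \sum_{j\in B}\gamma_{ij}s_{ij}\le c_i\Big\}.
\]

\textbf{Utility.} We keep the rate function of \cite{tong} and set
\[
r_j(\boldsymbol s)=r_{\max}-(r_{\max}-r_{\min})\frac{\sum_{i\in L}s_{ij}}{d_j},
\qquad
u_i(\boldsymbol s)=\sum_{j\in B}\alpha_{ij}\big(r_j(\boldsymbol s)-h_{ij}\big)s_{ij}.
\]
This is expected profit over the deposit facility. Indeed, a unit loan with transaction cost $\tau\ge0$ and recovery $\varrho\le1+r_{\min}$ earns $\alpha(1+r)+(1-\alpha)\varrho-\tau-(1+r_{\min})$, which has the form $\alpha(r-h)$ with $h\ge r_{\min}$. Setting $h_{ij}=r_{\max}$ removes the relationship between $i$ and $j$, so the model covers every bipartite trading network. From now on we rescale rates so that $r_{\min}=0$ and $r_{\max}=1$.

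Write $a=\gamma/\alpha$. The \emph{ratio} of a class $(\alpha,\gamma)$ to a class $(\alpha',\gamma')$ is the pair $(\xi,\eta)=(a/a',\gamma/\gamma')$.

\begin{lemma}\label{lem:line}
A schedule is regular if and only if its points $(\log a,\log\gamma)$ lie on a line that is vertical or has non-negative slope. If it is irregular, there are $\ell\ge2$ ratios $(\xi_t,\eta_t)$ of its classes with $\prod_t\xi_t>1>\prod_t\eta_t$.
\end{lemma}
\begin{proof}
Vertical lines are the power laws with $\theta=-1$, and lines of slope $1$ express that $\alpha$ is constant. The other lines are the power laws with $\theta\ne-1$. Their slope $\theta/(\theta+1)$ is negative exactly when $\theta\in(-1,0)$.

For an irregular schedule, the differences of the points span either a line of negative slope or the plane. In the first case, a non-zero difference or its negative lies in the open lower right quadrant. In the second, the sums of differences contain a lattice of rank two, which meets that quadrant. Exponentiate, and append the ratio $(1,1)$ if needed to have $\ell\ge2$.
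\end{proof}

\subsection{Pure Nash Equilibria and the Rate Map}
An \emph{equilibrium} always means a pure Nash equilibrium, that is, a profile in which every $s_i$ maximises $u_i(\cdot,\boldsymbol s_{-i})$ over $S_i$. We describe loans by the \emph{shares} $x_{ij}=s_{ij}/d_j$, and put $a_{ij}=\gamma_{ij}/\alpha_{ij}$ and $b_{ij}=\gamma_{ij}d_j$. For $r\in\R^n$, define
\begin{align*}
\lambda_i(r)&=\min\Big\{\lambda\ge0\;\Big|\;\sum_j b_{ij}(r_j-h_{ij}-a_{ij}\lambda)_+\le c_i\Big\},\\
X_{ij}(r)&=\big(r_j-h_{ij}-a_{ij}\lambda_i(r)\big)_+,\\
Y_{ij}(r)&=r_j-X_{ij}(r)=\min\{r_j,\;h_{ij}+a_{ij}\lambda_i(r)\}.
\end{align*}
We call $X_i(r)$ the \emph{supply} of lender $i$. The sum in the first line decreases strictly in $\lambda$ while it is positive. Hence $\lambda_i(r)$ is the only $\lambda\ge0$ for which the sum is at most $c_i$, with equality if $\lambda>0$. Writing a sum of positive parts as a maximum over subsets gives
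\begin{equation}\label{eq:lambda}
\lambda_i(r)=\max\Big\{0,\max_{\emptyset\ne T\subseteq B}\lambda_{i,T}(r)\Big\},
\qquad
\lambda_{i,T}(r)=\frac{\sum_{k\in T}b_{ik}(r_k-h_{ik})-c_i}{\sum_{k\in T}a_{ik}b_{ik}}.
\end{equation}
The \emph{rate map} is
\[
F(r)=\frac{1}{m+1}\Big(\one+\sum_{i\in L}Y_i(r)\Big).
\]

\begin{theorem}\label{thm:lattice}
In every game, $\boldsymbol s\mapsto r(\boldsymbol s)$ is a bijection from the equilibria to the fixed points of $F$, with inverse $s_{ij}=d_jX_{ij}(r)$. The map $F$ is continuous and order-preserving, and its fixed points form a non-empty complete lattice in $[0,1]^n$. In particular, one equilibrium has the highest rate for every borrower, and one has the lowest.
\end{theorem}
\begin{proof}
The utility $u_i$ is concave in $s_i$, and $\partial u_i/\partial s_{ij}=\alpha_{ij}(r_j-h_{ij}-x_{ij})$. With multiplier $\lambda$ for the budget, the Karush--Kuhn--Tucker conditions say that $x_{ij}=(r_j-h_{ij}-a_{ij}\lambda)_+$ and that the budget holds, with equality if $\lambda>0$. So $\boldsymbol s$ is an equilibrium exactly when $x_i=X_i(r(\boldsymbol s))$ for all $i$. Equilibria therefore correspond to the solutions of
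\begin{equation}\label{eq:clear}
r+\sum_{i\in L}X_i(r)=\one,
\end{equation}
which is a rearrangement of $F(r)=r$. A solution has $r\le\one$ because supplies are non-negative. It has $r_j>0$, because otherwise $j$ receives no supply and \eqref{eq:clear} gives $r_j=1$. By \eqref{eq:lambda}, $F$ is continuous and order-preserving, and it maps $[0,1]^n$ into itself. Tarski's theorem \cite{tarski} completes the proof.
\end{proof}

\begin{example}
Take two lenders with budgets $5/12$, two borrowers with demands $1$, and zero hurdle rates. Give the pairs $(1,1),(2,2)$ the class $(1,1)$ and the other pairs the class $(1/16,1/4)$, so that $\theta=-1/2$. Lending $1/3$ on every pair is an equilibrium, with $\lambda_i=0$ and both rates $1/3$. Lending $s_{11}=s_{22}=5/12$ and nothing else is another, with $\lambda_i=1/6$ and both rates $7/12$.
\end{example}

\begin{remark}\label{rem:nopot}
For $k\ne i$ we have $\partial^2u_i/\partial s_{ij}\partial s_{kj}=-\alpha_{ij}/d_j$, so an exact potential requires all lenders to agree on each borrower. For two lenders, Rosen's condition with weights $w_1,w_2$ requires $16w_1\alpha_{1j}w_2\alpha_{2j}>(w_1\alpha_{1j}+w_2\alpha_{2j})^2$ for all $j$. No weights achieve this if $\alpha_{11}\alpha_{22}\ge200\,\alpha_{12}\alpha_{21}$.
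\end{remark}

\section{Equilibrium Analysis}\label{sec:eq}
We first show that regularity is sufficient and necessary for uniqueness in all $\Gamma$-games. We then turn to computation on each side.

\subsection{Uniqueness}\label{sec:unique}
A \emph{piece} $\pi$ of lender $i$ is a set $T\subseteq B$ marked either \emph{slack} or, if $T\ne\emptyset$, \emph{tight}. Put $\lambda^\pi=0$ in the first case and $\lambda^\pi=\lambda_{i,T}$ in the second. Define affine maps on $\R^n$ by
\[
X_{ij}^\pi(r)=\begin{cases}r_j-h_{ij}-a_{ij}\lambda^\pi(r)&j\in T,\\0&j\notin T,\end{cases}
\qquad Y_i^\pi(r)=r-X_i^\pi(r).
\]
The piece \emph{used at} $r$ has $T=\{j\mid X_{ij}(r)>0\}$ and is tight exactly when $\lambda_i(r)>0$. For this piece, $X_i^\pi(r)=X_i(r)$.

Let $\Gamma$ be regular. If the line of Lemma \ref{lem:line} is vertical, let $p=\infty$ and $\|v\|=\max_j|v_j|$. Otherwise let $p-1\ge0$ be its slope and let $\|v\|=(\sum_jd_j|v_j|^p)^{1/p}$.

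\begin{lemma}\label{lem:nonexp}
If $\Gamma$ is regular, then in every $\Gamma$-game the maps $Y_i^\pi$ and $Y_i$ are non-expansive in $\|\cdot\|$.
\end{lemma}
\begin{proof}
We omit the index $i$. The linear part of $Y^\pi$ leaves the coordinates outside $T$ unchanged. On the coordinates in $T$ it is zero if $\pi$ is slack, and otherwise it is
\[
(\Pi v)_j=a_j\,\frac{\sum_{k\in T}b_kv_k}{\sum_{k\in T}a_kb_k}.
\]
If $p=\infty$, all $a_k$ are equal, so $(\Pi v)_j$ is an average of the $v_k$. If $p<\infty$, then $b_k$ is proportional to $d_ka_k^{p-1}$. With $Z=\sum_{k\in T}d_ka_k^p$, H\"older's inequality gives
\[
\sum_{j\in T}d_j|(\Pi v)_j|^p=Z^{1-p}\,\Big|\sum_{k\in T}d_ka_k^{p-1}v_k\Big|^p\le\sum_{k\in T}d_k|v_k|^p .
\]
Thus $Y^\pi$ is non-expansive. The set on which a given piece is used is defined by weak and strict linear inequalities. Every segment therefore splits into finitely many intervals, on each of which $Y$ agrees with some $Y^\pi$. Since $Y$ is continuous, summing over these intervals shows that it is non-expansive.
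\end{proof}

\begin{theorem}\label{thm:unique}
If $\Gamma$ is regular, the rate map of every $\Gamma$-game is a contraction with factor $q=m/(m+1)$, and the game has exactly one equilibrium.
\end{theorem}
\begin{proof}
Up to a constant, $F$ is a sum of $m$ non-expansive maps divided by $m+1$. Apply Theorem \ref{thm:lattice}.
\end{proof}

\subsection{Multiplicity}\label{sec:multi}
Fix an irregular schedule $\Gamma$. We use only the finitely many classes that occur in the ratios of Lemma \ref{lem:line}. All constants in this subsection, including those hidden by $O(\cdot)$, depend only on these ratios and classes.

A \emph{program} computes a function $g:\R\to\R$ from its input by a finite sequence of operations, each of which is a rational affine combination of earlier values or the map $z\mapsto z_+$. Programs can also take minima and maxima. We call $g$ \emph{confined} if $g>0$ on $(-\infty,-1)$ and $g<0$ on $(1,\infty)$.

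\begin{theorem}\label{thm:universal}
For every irregular schedule $\Gamma$ there is $\zeta_\Gamma>0$ with the following property. For every program computing a confined function $g$, there are a $\Gamma$-game, a borrower $o$ and a number $\zeta\ge\zeta_\Gamma$ such that
\[
\boldsymbol s\longmapsto\big(r_o(\boldsymbol s)-\tfrac23\big)/\zeta
\]
is a bijection from the equilibria to the zeros of $g$. If $\Gamma$ is rational, the game can be constructed in polynomial time.
\end{theorem}

We describe the game through an intermediate object. A \emph{circuit} has nodes $j$, each with a demand $d_j\in[1,4]$, a bias $\beta_j\in[-1,1]$ and a variable $v_j$. Pairs of distinct nodes are joined by elements of two kinds, possibly in parallel.
\begin{itemize}
\item A \emph{link} $(j,k)$ carries a ratio $(\xi,\eta)$ of two classes. With $\varphi=1/(1+\xi\eta\,d_j/d_k)$, it contributes the term $\varphi(v_j-\xi v_k)$ at $j$ and the term $(1-\varphi)(v_k-v_j/\xi)$ at $k$. It is \emph{plain} if $\xi=\eta=1$.
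\item A \emph{diode} $(j,k)$ joins nodes of demand $1$. It contributes $\frac12(v_j-v_k)_+$ at $j$ and $-\frac12(v_j-v_k)_+$ at $k$.
\end{itemize}
Let $\deg_j$ be the number of elements at $j$, and let
\[
H_j(v)=v_j-\beta_j+(\text{sum of the terms at }j).
\]
For $k\ne j$, the function $H_j$ is non-increasing in $v_k$, and it is strictly decreasing in $v_k$ if a link joins $j$ and $k$.

In the game, nodes become borrowers and elements become lenders. A lender behaves like its element only in a bounded range of rates, so the next lemma adds a restoring term outside a prescribed range.

\begin{lemma}\label{lem:realise}
Take a circuit and integers $R_j\ge1$ with $R_j\le2R_k$ whenever $j$ and $k$ are joined. Let $\chi_j(z)=(z-R_j)_+-(-z-R_j)_+$ and $\omega=\max_jR_j(1+\deg_j)$. There are numbers $K_j>0$ and $\delta=\Theta(1/\omega)$, and a $\Gamma$-game whose borrowers are the nodes, such that its equilibrium rate vectors are exactly the vectors $\frac23\one+\delta v$ with
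\begin{equation}\label{eq:clamped}
H_j(v)+K_j\chi_j(v_j)=0\quad\text{and}\quad|v_j|\le2R_j\qquad\text{for all }j.
\end{equation}
For rational data, the construction takes polynomial time.
\end{lemma}
Appendix \ref{app:realise} contains the proof.

A \emph{gadget} is a collection of links on some \emph{terminals} of demand $1$ and some private \emph{internal} nodes of bias $0$, with two properties. First, every internal node is connected to a terminal by a path of links. Second, for any terminal values, the equations $H_j=0$ at the internal nodes have a unique solution, in which each internal value is a linear combination of the terminal values with non-negative coefficients, not all zero. The \emph{gain} of the gadget is the largest sum of coefficients in these combinations. Its \emph{response} is the matrix that maps the terminal values to the sums of the gadget's terms at the terminals, evaluated at this solution.

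\begin{lemma}\label{lem:gadgets}
For every irregular schedule there is $\varepsilon_0\in(0,1)$ such that the following gadgets exist, with gain $O(1)$ and internal degrees $O(1)$.
\begin{enumerate}
\item For every $w\in\R$, a one-terminal gadget with response $w$ and $O(1+|w|)$ links. We call it a \emph{shunt}.
\item For every $k\times k$ matrix $W$ with $|W_{jj}|\le2k$ and $|W_{jl}+1|\le\varepsilon_0$ for $j\ne l$, a gadget with response $W$, with $O(k^2)$ links and terminal degrees $O(k)$.
\end{enumerate}
For rational data, they can be constructed in polynomial time.
\end{lemma}
Appendix \ref{app:gadgets} contains the proof, which is the only step that needs irregularity.

\begin{proof}[Proof of Theorem \ref{thm:universal}]
\textbf{Normalising the program.} Let $\sigma(z)=z-z_+/2$, the inverse of $z\mapsto z+z_+$. Since $z_+=2z-2\sigma(z)$, we can rewrite the program with input $y$ as
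\[
D_k=\sigma\big(\ell_k(y,D_1,\dots,D_{k-1})\big)\quad(k=1,\dots,N),\qquad g(y)=\ell_0(y,D_1,\dots,D_N),
\]
with affine functions $\ell_k$. By adding a gate, we may assume $\ell_1=0$, so that $D_1=0$. As $\sigma$ is positively homogeneous, we may replace $D_k$ by $\varepsilon^kD_k$ and $g$ by $\varepsilon^{N+1}g$. This multiplies every coefficient by a positive power of $\varepsilon$ and preserves the sign of $g$. Choose $\varepsilon$ so that, in each $\ell_k$, the absolute values of the coefficients, including the constant, sum to at most $\varepsilon_0/(4N)$. Encoding lengths remain polynomial. By induction on $k$,
\begin{equation}\label{eq:small}
|D_k(y)|\le\tfrac12\max\{1,|y|\}.
\end{equation}

\textbf{The circuit.} Create $2N$ \emph{main} nodes $k^+,k^-$ of demand $1$. For a vector $v$, let $\bar v$ be the mean of its main values, let $\Delta_k=(v_{k^+}-v_{k^-})/2$, and evaluate each $\ell_k$ at $(\bar v,\Delta_1,\Delta_2,\dots)$. Define
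\begin{equation}\label{eq:E}
E_{k^\pm}(v)=2N\big(v_{k^\pm}-\bar v\pm(\Delta_k)_+\mp\ell_k-\ell_0\big).
\end{equation}
The terms $\pm2N(\Delta_k)_+$ are those of $2N$ parallel diodes $(k^+,k^-)$. The rest of \eqref{eq:E} has the form $v+Wv-\beta$, where $|\beta_j|\le1$, $|W_{jj}|\le4N$, and every off-diagonal entry of $W$ is within $\varepsilon_0$ of $-1$. We install these diodes and biases, and a gadget with response $W$.

Next, attach a path $o_0,o_1,\dots,o_P$ of plain links, where $o_0=1^+$, $P=\lceil\log_22N\rceil$, and the new nodes have demand $1$ and bias $0$. Add shunts with response $\frac12$ at $o_0$, $-\frac34$ at $o_1,\dots,o_{P-1}$, and $-\frac54$ at $o_P$. After eliminating the shunts' internal nodes, the equations at the new nodes are
\[
\tfrac54v_{o_t}=\tfrac12(v_{o_{t-1}}+v_{o_{t+1}})\quad(0<t<P),\qquad\tfrac14v_{o_P}=\tfrac12v_{o_{P-1}}.
\]
Solving backwards gives the unique solution $v_{o_t}=2^tv_{o_0}$. The link term $-v_{o_0}/2$ at $o_0$ cancels the shunt there, so the path is a gadget with response $0$. Call all non-main nodes internal. Whenever their equations hold, $H$ agrees with $E$ at the main nodes.

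For $y\in\R$, define $V(y)$ by $V_{k^\pm}(y)=y\pm D_k(y)$ and by solving the internal equations. Then $V$ is continuous, $V_{o_P}(y)=2^Py$, and
\begin{equation}\label{eq:HV}
H_j(V(y))=\begin{cases}-2Ng(y)&j\text{ main},\\0&j\text{ internal}.\end{cases}
\end{equation}
Conversely, suppose $H(v)=0$. Summing \eqref{eq:E} over all main nodes gives $\ell_0=0$. The sum and difference of the equations at $k^+$ and $k^-$ then give $v_{k^+}+v_{k^-}=2\bar v$ and $\Delta_k=\sigma(\ell_k)$. So the zeros of $H$ are exactly the vectors $V(y)$ with $g(y)=0$.

\textbf{The game.} Set $R_j=2^tR$ for $o_t$ and for the internal nodes of its shunt, and $R_j=R$ elsewhere. By \eqref{eq:small} and the bound on gains, a constant $R$ ensures that $|V_j(y)|\le R_j$ for all $j$ and all $|y|\le1$. Main nodes have degree $O(N)$ and the others have degree $O(1)$, so $\omega=O(N)$. Apply Lemma \ref{lem:realise}, and put $o=o_P$ and $\zeta=2^P\delta$. This number is bounded below by a positive constant. Every zero $y$ of $g$ lies in $[-1,1]$, so $V(y)$ satisfies \eqref{eq:clamped} and gives an equilibrium with $r_o=\frac23+\zeta y$.

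\textbf{There are no other equilibria.} Let $v$ satisfy \eqref{eq:clamped}. By \eqref{eq:small} and the definition of a gadget, all coordinates of $V(y)$ are positive for $y\ge1$ and tend to infinity with $y$. Let $y^*$ be the least $y\ge1$ with $v\le V(y)$, and suppose that $y^*>1$. By continuity, the set $J=\{j\mid v_j=V_j(y^*)\}$ is non-empty. For $j\in J$ we have $v_j>0$, hence $\chi_j(v_j)\ge0$, and so
\[
0\ge H_j(v)\ge H_j(V(y^*))\ge0 .
\]
The middle inequality uses the monotonicity of $H_j$ in the other coordinates. The last uses \eqref{eq:HV} and $g(y^*)<0$, and it is strict at main nodes. So $J$ contains no main node. But equality in the middle forces every node linked to $j$ into $J$, and every internal node has a path of links to a main node. This contradiction proves $v\le V(1)$.

The same argument with all signs reversed proves $v\ge V(-1)$. Therefore $|v_j|\le R_j$ and $\chi_j(v_j)=0$ for all $j$, so $H(v)=0$.
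\end{proof}

\begin{corollary}\label{cor:continuum}
If $\Gamma$ is irregular, some $\Gamma$-game has a continuum of equilibria.
\end{corollary}
\begin{proof}
Take $g(y)=(-y-1)_+-(y-1)_+$, whose zero set is $[-1,1]$.
\end{proof}

\subsection{Algorithm}
We return to regular schedules. Iterating $F$ approaches the equilibrium but need not reach it. Algorithm \ref{alg} therefore interrupts the iteration to solve the linear system given by the current pieces. It does not need to know $\kappa$, $\theta$ or $p$.

\begin{algorithm}[ht]
\caption{Exact equilibrium under a regular schedule.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A $\Gamma$-game, where $\Gamma$ is regular
\ENSURE Its equilibrium
\STATE Set $r:=\one$ and $K:=(m+1)\lceil\log_24m\rceil$.
\REPEAT
\STATE Apply $r:=F(r)$ a total of $K$ times. \label{line:iterate}
\STATE For each lender $i$, let $\pi_i$ be the piece used at $r$.
\STATE Replace $r$ by the solution $z$ of the linear system $z+\sum_iX_i^{\pi_i}(z)=\one$. \label{line:solve}
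\UNTIL{$F(r)=r$}
\STATE Output $s_{ij}=d_jX_{ij}(r)$ for all $i\in L$, $j\in B$.
\end{algorithmic}
\end{algorithm}

A lender has exponentially many pieces, but their errors at the equilibrium turn out to have few orders of magnitude. Call $\lfloor\log_2|z|\rfloor$ the \emph{magnitude} of a real number $z\ne0$. We need the following form of Goemans's lemma \cite{radzik}.

\begin{lemma}\label{lem:goemans}
The non-zero subset sums of $k$ real numbers have $O(k\log2k)$ distinct magnitudes.
\end{lemma}
\begin{proof}
Keep the magnitudes of the more frequent parity, and choose one subset sum for each. Order these sums $z_1,\dots,z_t$ so that $|z_{l+1}|<|z_l|/2$. The $2^t$ sums of subfamilies of $z_1,\dots,z_t$ are then distinct. Each is a combination of the $k$ given numbers with coefficients in $\{0,\dots,t\}$. Hence $2^t\le(t+1)^k$.
\end{proof}

\begin{theorem}\label{thm:alg}
If $\Gamma$ is regular, Algorithm \ref{alg} finds the equilibrium of any $\Gamma$-game in $O(mn^3\log^32n)$ rounds. It uses $\widetilde O(mn^4(m+n)^2)$ arithmetic operations and comparisons, where $\widetilde O$ hides logarithmic factors in $m$ and $n$, and it is strongly polynomial on rational inputs. The bounds do not depend on $\Gamma$.
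\end{theorem}
\begin{proof}
Let $r^*$ be the equilibrium rate vector. In round $t$, let $\hat r^t$ be the vector after Line \ref{line:iterate}, let $\pi_i^t$ be the chosen pieces, and define
\[
e_t=\max_{i\in L}\big\|X_i^{\pi_i^t}(r^*)-X_i(r^*)\big\|.
\]
The map $X_i^{\pi_i^t}-X_i=Y_i-Y_i^{\pi_i^t}$ vanishes at $\hat r^t$ and is $2$-Lipschitz by Lemma \ref{lem:nonexp}. Hence $e_t\le2\|\hat r^t-r^*\|$.

Line \ref{line:solve} asks for a fixed point of $F_t=(\one+\sum_iY_i^{\pi_i^t})/(m+1)$. This map is a contraction with factor $q$, so the solution $z^t$ exists and is unique. Moreover,
\[
\|z^t-r^*\|\le q\|z^t-r^*\|+\|F_t(r^*)-F(r^*)\|\le q\|z^t-r^*\|+\frac{m\,e_t}{m+1},
\]
so $\|z^t-r^*\|\le me_t$. If $e_t=0$, the algorithm stops. If it continues, then $q^{m+1}\le1/2$ gives
\[
e_{t+1}\le2q^K\|z^t-r^*\|\le e_t/2 .
\]
The non-zero numbers $e_t$ therefore have distinct magnitudes, and it suffices to count the possibilities.

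Fix $i$ and $j$, and let $u=r_j^*-h_{ij}-X_{ij}(r^*)$. For a piece $\pi$ with set $T$, the error $X_{ij}^\pi(r^*)-X_{ij}(r^*)$ equals $-X_{ij}(r^*)$, or $u$, or
\[
u-a_{ij}\lambda_{i,T}(r^*)
=\frac{a_{ij}c_i+\sum_{k\in T}b_{ik}\big(u\,a_{ik}-a_{ij}(r_k^*-h_{ik})\big)}{\sum_{k\in T}a_{ik}b_{ik}}.
\]
The numerator and denominator are subset sums of two lists that do not depend on $T$ and have at most $n+1$ entries each. By Lemma \ref{lem:goemans}, the non-zero errors for this pair $(i,j)$ have $O(n^2\log^22n)$ magnitudes. The same bound holds after multiplication by the fixed number $d_j^{1/p}$. The norm of a vector $v$ is within a factor $n$ of $\max_jd_j^{1/p}|v_j|$, and there are $mn$ pairs. So $e_t$ has $O(mn^3\log^32n)$ possible magnitudes. This bounds the number of rounds, and the output is correct by Theorem \ref{thm:lattice}.

Sorting the numbers $(r_j-h_{ij})/a_{ij}$ computes $\lambda_i(r)$ in $O(n\log2n)$ operations. One round thus costs $\widetilde O(m^2n)$ for the iteration and $O(mn^2+n^3)$ for the linear system. Finally, every round starts from $\one$ or from the solution of a linear system determined by the input and a choice of pieces. This vector has polynomial encoding length, independently of earlier rounds. Within a round we apply $K$ affine maps with coefficients of polynomial length, and Gaussian elimination can be carried out with numbers of polynomial length \cite{edmonds}.
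\end{proof}

\subsection{Hardness}
\begin{theorem}\label{thm:hard}
Let $\Gamma$ be a finite, rational, irregular schedule. Deciding whether a $\Gamma$-game has more than one equilibrium is NP-complete. Approximating the highest, or the lowest, equilibrium rate of a given borrower within additive error $\varepsilon_\Gamma=\zeta_\Gamma/5$ is NP-hard.
\end{theorem}
\begin{proof}
For membership in NP, guess which loans are zero and which budgets bind in each of two equilibria, and guess a borrower whose rate is higher in the first. The remaining conditions are linear in the rates, shares and multipliers, and can be checked by linear programming.

For hardness, take a CNF formula in variables $2,\dots,k$. Add a variable $1$ and a unit clause requiring it to be true. Given $y\in\R$, put $y_1=y$ and $y_{l+1}=\min\{2y_l,2-2y_l\}$. Give variable $l$ the score $y_l-\frac12$ and its negation the score $\frac12-y_l$. Let $\psi(y)$ be the minimum, over all clauses, of the highest score of a literal in the clause. The function
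\[
g(y)=\min\big\{1,\;2^{k+1}\psi(y)_+\big\}-y
\]
is confined and has a program of polynomial size. The added clause gives $\psi(0)<0$, so $g(0)=0$.

If $\psi(y)>0$, then making variable $l$ true exactly when $y_l>\frac12$ satisfies the formula. So for an unsatisfiable formula $g(y)=-y$, and $0$ is the only zero.

Now suppose that a satisfying assignment exists. Let $y_k=\frac34$ if variable $k$ is true and $y_k=\frac14$ otherwise. Going backwards, let $y_l=1-y_{l+1}/2$ if variable $l$ is true and $y_l=y_{l+1}/2$ otherwise. These are the iterates of $y_1$. They are multiples of $2^{-k-1}$ in $(0,1)$, and each lies strictly on the side of $\frac12$ prescribed by the assignment. Thus $y_1>\frac12$ and $\psi(y_1)\ge2^{-k-1}$, so $g(y_1)=1-y_1>0$. Since $g(1)\le0$, there is a second zero in $(\frac12,1]$.

Apply Theorem \ref{thm:universal}. If the formula is unsatisfiable, the game has one equilibrium, with $r_o=\frac23$. Otherwise it has another, with $r_o>\frac23+\zeta_\Gamma/2$. This proves the claims about multiplicity and the highest rate. For the lowest rate, use the confined function $-g(-y)$.
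\end{proof}

\section{Dynamics Analysis}\label{sec:dyn}
The rate map also describes a decentralised adjustment process. Give lender $i$'s shares the inner product $\sum_j\alpha_{ij}d_jy_jz_j$. The gradient of $u_i$ with respect to $x_i$ is then $r-h_i-x_i$. A unit gradient step leads to $r-h_i$, whose projection onto the feasible shares is $X_i(r)$. In the \emph{gradient dynamics}, all lenders simultaneously move part of the way to this point:
\begin{equation}\label{eq:dyn}
x_i^{t+1}=x_i^t+\frac1{m+1}\big(X_i(r^t)-x_i^t\big),\qquad r^t=\one-\sum_{i\in L}x_i^t .
\end{equation}
Every iterate is feasible. A lender needs only its own data, the current rates and the number of lenders. This is a variant of the pseudo-gradient dynamics considered in \cite{rosen,tong}, with an explicit step size.

\begin{theorem}\label{thm:dyn}
Consider the dynamics \eqref{eq:dyn}.
\begin{enumerate}
\item In every game, starting with no loans, the rates are non-increasing and the profiles converge to the highest-rate equilibrium.
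\item Under a regular schedule, from any initial profile, the profiles converge to the unique equilibrium $x^*$. With $q=m/(m+1)$ and the norm of Section \ref{sec:unique},
\[
\|r^t-r^*\|\le q^t\|r^0-r^*\|,\qquad
\|x_i^t-x_i^*\|\le q^t\Big(\|x_i^0-x_i^*\|+\frac{2t}{m}\|r^0-r^*\|\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Summing \eqref{eq:dyn} over the lenders gives $r^{t+1}=F(r^t)$. With no initial loans, $r^0=\one\ge F(\one)$. As $F$ preserves order, $r^t$ is non-increasing and stays above every fixed point. By continuity, it converges to the greatest fixed point $r^+$. For any fixed point $r$,
\begin{equation}\label{eq:xerr}
x_i^{t+1}-X_i(r)=q\big(x_i^t-X_i(r)\big)+(1-q)\big(X_i(r^t)-X_i(r)\big).
\end{equation}
For $r=r^+$ the last term tends to zero, so $x_i^t\to X_i(r^+)$.

Under a regular schedule, Theorem \ref{thm:unique} gives the bound on rates. By Lemma \ref{lem:nonexp}, $X_i$ is $2$-Lipschitz. For $r=r^*$, the last term of \eqref{eq:xerr} therefore has norm at most $(2/m)q^{t+1}\|r^0-r^*\|$. Induction gives the bound on shares.
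\end{proof}

Theorem \ref{thm:main} follows from Theorems \ref{thm:unique}, \ref{thm:alg}, \ref{thm:hard} and \ref{thm:dyn}, together with Corollary \ref{cor:continuum}. Theorems \ref{thm:hard} and \ref{thm:dyn} also give the following.

\begin{corollary}
For every finite, rational, irregular schedule $\Gamma$, it is NP-hard to approximate within $\varepsilon_\Gamma$ the limiting rate of a given borrower in a $\Gamma$-game, when the gradient dynamics starts with no loans.
\end{corollary}

\section{Conclusion}
For linear rates and one budget per lender, we have classified the risk-weight schedules under which every interbank market has a unique equilibrium. Among schedules that are non-increasing functions of the repayment probability, they are exactly the power laws. These schedules also give a strongly polynomial algorithm and a geometrically convergent adjustment process. Under any other finite rational schedule, forecasting the outcome of that process is NP-hard.

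Some questions remain open. Our hardness results concern uniqueness and extremal equilibria, and do not settle the complexity of finding an arbitrary equilibrium under an irregular schedule. We do not know which further schedules guarantee uniqueness when all hurdle rates are zero. We also have not shown that the eager, randomised or continuous-time best-response dynamics of \cite{tong} converge under every regular schedule.

\appendix

\section{Proof of Lemma \ref{lem:realise}}\label{app:realise}
\begin{proof}
Each lender below has one or two designated borrowers. All its other pairs have hurdle rate $1$, so they receive no supply at any $r\le\one$. Unspecified classes equal one fixed class of $\Gamma$. Write $r=\frac23\one+\delta v$, and call $\{v\mid|v_j|\le2R_j\text{ for all }j\}$ the \emph{box}. Put $\delta=c_0/\omega$, where the rational constant $c_0>0$ is chosen below. Let $\lambda^0=1/(3a_{\max})$, where $a_{\max}$ is the largest value of $a$ among the classes in use.

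\textbf{Links.} For an element joining $j$ and $k$, let $M=C\max\{R_j,R_k\}$, where the integer constant $C$ is large enough that both terms of the element are at most $M$ in absolute value on the box. For a link, create a lender whose classes for $j$ and $k$ have the link's ratio. Omitting the lender's index, give it the budget $\delta M(b_j+b_k)$ and the hurdle rates
\[
h_j=\tfrac23-\delta M-a_j\lambda^0,\qquad h_k=\tfrac23-\delta M-a_k\lambda^0 .
\]
For $v$ in the box, consider
\[
\lambda=\lambda^0+\delta\,\frac{b_jv_j+b_kv_k}{a_jb_j+a_kb_k}.
\]
If $c_0$ is small, $\lambda$ and both hurdle rates are positive. Since $\xi=a_j/a_k$ and $\varphi=a_kb_k/(a_jb_j+a_kb_k)$, we have
\begin{align*}
r_j-h_j-a_j\lambda&=\delta M+\delta\varphi(v_j-\xi v_k),\\
r_k-h_k-a_k\lambda&=\delta M+\delta(1-\varphi)(v_k-v_j/\xi).
\end{align*}
These shares are non-negative and exhaust the budget, so they are the lender's supply. We call $\delta M$ its \emph{base share} at each end.

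\textbf{Diodes.} Create a lender with the same class for $j$ and $k$, so that $a_j=a_k=a$ and $b_j=b_k=b$. Give it the budget $\delta Mb$ and the hurdle rates $h_j=\frac23-a\lambda^0$ and $h_k=h_j-\delta M$. On the box, the multiplier
\[
\lambda=\lambda^0+\frac\delta a\Big(v_k+\tfrac12(v_j-v_k)_+\Big)
\]
is positive for small $c_0$. It gives the shares $\frac\delta2(v_j-v_k)_+$ at $j$ and $\delta M-\frac\delta2(v_j-v_k)_+$ at $k$, which exhaust the budget. The base shares are $0$ and $\delta M$.

Thus, on the box, the lender of every element supplies its base share plus $\delta$ times the element's term. Its budget also bounds its supply outside the box. Since demands and adjacent ranges differ by bounded factors, there is a constant $C'$ such that both its supply to an endpoint $j$ and its base share there always lie in $[0,\delta C'R_j]$.

\textbf{Restoring terms.} A lender with the single designated borrower $j$, hurdle rate $h$ and budget $b_jw$ supplies $\min\{w,(r_j-h)_+\}$. We call $w$ its \emph{cap}. Let $K_j=\lceil C'\deg_j\rceil+1$. Give $j$ a total of $K_j$ pairs of such lenders, each lender with cap $\delta R_j$. In each pair, the hurdle rates are $\frac23+\delta R_j$ and $\frac23-2\delta R_j$. A pair supplies
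\[
\begin{cases}
0&v_j<-2R_j,\\
\delta R_j+\delta\chi_j(v_j)&|v_j|\le2R_j,\\
2\delta R_j&v_j>2R_j,
\end{cases}
\]
and we define its base share to be $\delta R_j$.

Let $Q_j$ be the sum of all base shares at $j$. Add one last lender for $j$, with hurdle rate $0$ and cap $w_j=\frac13-Q_j-\delta\beta_j$. We have $Q_j=O(\delta\omega)=O(c_0)$. Choose $c_0$ small enough for the requirements above and so that $0<w_j\le\frac12$ and $2\delta R_j\le\frac16$. The rates on the box then lie in $[\frac12,\frac56]$. The last lender always supplies at most $w_j$, and it supplies exactly $w_j$ if $v_j\ge-2R_j$.

\textbf{Equilibria.} Let $\Psi_j=(r_j+\sum_iX_{ij}(r)-1)/\delta$. By Theorem \ref{thm:lattice}, the equilibrium rate vectors are the $r\in[0,1]^n$ with $\Psi=0$. On the box, adding the supplies gives $\Psi_j=H_j(v)+K_j\chi_j(v_j)$. For any $r\in[0,1]^n$,
\begin{align*}
v_j>2R_j&\quad\Longrightarrow\quad\Psi_j\ge v_j-C'R_j\deg_j+K_jR_j-\beta_j>0,\\
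v_j<-2R_j&\quad\Longrightarrow\quad\Psi_j\le v_j+C'R_j\deg_j-K_jR_j-\beta_j<0.
\end{align*}
So no equilibrium lies outside the box, which proves \eqref{eq:clamped}. The game has $O(\sum_j(1+\deg_j))$ lenders, and all its data are given by the explicit formulas above.
\end{proof}

\section{Proof of Lemma \ref{lem:gadgets}}\label{app:gadgets}
\begin{proof}
\textbf{The cell.} Take the ratios $(\xi_t,\eta_t)$, $t=1,\dots,\ell$, from Lemma \ref{lem:line}, with products $\xi>1>\eta$. Take nodes $0,\dots,\ell$ of demand $1$, with terminals $0$ and $\ell$. Insert $M$ parallel links $(t,t-1)$ with ratio $(\xi_t,\eta_t)$, for a constant $M$ chosen below. Each of them contributes
\[
I_t=\varphi_t(v_t-\xi_tv_{t-1}),\qquad\varphi_t=\frac1{1+\xi_t\eta_t},
\]
at node $t$, and $-\eta_tI_t$ at node $t-1$. The internal equations are
\begin{equation}\label{eq:cell}
v_t/M+I_t-\eta_{t+1}I_{t+1}=0\qquad(0<t<\ell).
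\end{equation}
In the variables $z_t=v_t/(\xi_1\cdots\xi_t)$, with $z_0=v_0$, they read
\[
z_t/M+\varphi_t(z_t-z_{t-1})+(1-\varphi_{t+1})(z_t-z_{t+1})=0 .
\]
This tridiagonal system has negative neighbouring entries and is irreducibly diagonally dominant, even when $1/M=0$. It therefore has a unique solution, which is a positive combination of the terminal values and depends continuously on $1/M\ge0$. So we have a gadget.

At $1/M=0$, equation \eqref{eq:cell} gives $I_t=\eta_{t+1}\cdots\eta_\ell I_\ell$, and hence $\eta_1I_1=\eta I_\ell$. Telescoping gives
\[
v_\ell-\xi v_0=\sum_{t=1}^\ell\xi_{t+1}\cdots\xi_\ell\,\frac{I_t}{\varphi_t},
\]
so $I_\ell=\mu(v_\ell-\xi v_0)$ for a constant $\mu>0$. The terminal sums are $-M\eta_1I_1$ at $0$ and $MI_\ell$ at $\ell$. Thus the response divided by $M$ tends to
\[
\mu\begin{pmatrix}\xi\eta&-\eta\\-\xi&1\end{pmatrix}.
\]
The entries of this matrix sum to $\mu(1-\xi)(1-\eta)<0$, and $\xi>\eta$. Fix $M$ large enough that the response has the form
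\[
\begin{pmatrix}A&-f'\\-f&A'\end{pmatrix},\qquad f>f'>0,\qquad\nu:=f+f'-A-A'>0 .
\]
We call this gadget of constant size the \emph{cell}, and regard it as directed from $0$ to $\ell$.

\textbf{Shunts.} Identify the two terminals of a cell. Since $\ell\ge2$, every link still joins distinct nodes, and we obtain a one-terminal gadget with response $-\nu$.

Next, join a terminal $j$ by a plain link to an internal node $k$ of demand $d\in[1,4]$. The internal equation $v_k+(v_k-v_j)/(1+d)=0$ gives $v_k=v_j/(2+d)$. The response is $d/(2+d)$, which takes every value in $[\frac13,\frac23]$. Any $z\ge\frac13$ is the sum of $\lfloor3z\rfloor$ equal numbers from this interval, and responses add when gadgets share a terminal.

Given $w$, take the least integer $t\ge0$ with $w+t\nu\ge\frac13$. Use $t$ gadgets of response $-\nu$, together with gadgets of the second kind whose responses sum to $w+t\nu$. This proves the first statement.

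\textbf{Wires.} Given terminals $j,l$ and a number $z\in[\frac14,2]$, place one cell from $j$ to a new node $u$ of demand $1$, and another from $u$ to $l$. Attach a shunt with response $f^2/z-1-A-A'$ at $u$. After eliminating the other internal nodes, the equation at $u$ becomes
\[
(f^2/z)\,v_u=fv_j+f'v_l .
\]
The result is a gadget with size, gain and response entries $O(1)$. Its terminal sums are $Av_j-f'v_u$ at $j$ and $A'v_l-fv_u$ at $l$. Its response therefore has $(l,j)$ entry $-z$ and $(j,l)$ entry $-\rho z$, where $\rho=(f'/f)^2\in(0,1)$. We call it a \emph{wire} of strength $z$ from $j$ to $l$.

\textbf{Matrices.} Put $\varepsilon_0=(1-\rho)/4$. For each pair of terminals $j<l$, insert a wire of strength $z$ from $j$ to $l$ and a wire of strength $z'$ from $l$ to $j$, where
\[
z+\rho z'=-W_{lj},\qquad\rho z+z'=-W_{jl}.
\]
These strengths are admissible. Indeed,
\[
z=\frac{-W_{lj}+\rho W_{jl}}{1-\rho^2}\ge\frac{(1-\rho)-\varepsilon_0(1+\rho)}{1-\rho^2}\ge\frac14,
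\]
the same bound holds for $z'$, and then $z,z'\le1+\varepsilon_0\le2$. All off-diagonal entries of the response now agree with $W$. Each diagonal entry differs from its target by $O(k)$, and we correct it with a shunt. The bounds on size, degrees and gain follow. Every parameter is obtained by rational arithmetic from $W$ and the fixed constants, so the construction takes polynomial time for rational data.
\end{proof}

\end{document}
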